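\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\sjk}{\widehat\sigma_{d}}

\title{Jackknife Confidence Intervals for U-Statistics\\ without H\'ajek Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The delete-$d$ jackknife is consistent for a U-statistic whose H\'ajek projection dominates, and otherwise its variance estimate is biased upward. We ask for which $d$ there is a single critical value that makes the jackknife interval valid whatever the order and degeneracy of the kernel. Assuming only uniform integrability and that no single observation is influential, we find a sharp transition at half-sampling. Let $d/n\to\delta$ and $\lambda=\delta/(1-\delta)$. For $\delta<1/2$, the worst-case asymptotic coverage is zero at every critical value $t$. For $\delta=1/2$, it increases to exactly $1/2$ as $t\to\infty$. For $\delta>1/2$, the worst-case error has exact order $t^{1-\lambda}(\log t)^{-1/2}$, and explicit critical values are available: at $\delta=0.9$, the value $2.52$ gives $95\%$ coverage. When the statistic is centered at any of its quantiles, we determine the worst-case one-sided error exactly, for every $\delta$ and $t$. At the median it lies below the Student tail with $\lambda$ degrees of freedom. The results also hold for randomized subsample ensembles.

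\medskip\noindent
\textbf{MSC2020:} Primary 62F40, 62G15; secondary 62E20, 60E15.\\
\textbf{Keywords:} Jackknife, U-statistics, degeneracy, H\'ajek projection, subsampling, Gaussian isoperimetry.
\end{abstract}

\section{Introduction}

A jackknife standard error is usually computed in order to report a confidence interval, and the usual justification is that the estimator is nearly linear. For U-statistics of growing order, Juergens~\cite{J} makes this precise: the delete-$d$ jackknife is ratio-consistent if the H\'ajek projection dominates and its squares obey a weak law. Dominance, however, depends on the unknown distribution. It fails at and near degeneracy, and it can fail for simple kernels of order $\sqrt n$. What survives is the upward bias of the jackknife~\cite{ES}, which suggests that the interval should merely become conservative.

Under the hypotheses of~\cite{J}, all admissible choices of $d$ are asymptotically equivalent. We ask whether the choice matters once dominance is dropped. \emph{How many observations must be deleted so that one critical value works for every kernel?}

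The answer is a fixed fraction greater than one half. If a smaller fraction is deleted, no multiple of the standard error guarantees positive coverage. If exactly half are deleted, the guaranteed coverage approaches $1/2$ and never exceeds it. If a larger fraction is deleted, every confidence level is attainable, with an explicit critical value. This guarantee involves no limit law, rate of convergence, degeneracy order or consistent variance estimate. It places no restriction on the kernel order beyond the existence of the deleted-sample statistics.

Behind the transition is an inequality of isoperimetric type between a statistic and its own jackknife confidence bound. The inequality is sharp. It gives the exact worst-case one-sided error of the studentized statistic centered at any quantile, and it shows that Student's distribution with $d/(n-d)$ degrees of freedom is always asymptotically conservative for the median. A single classical example, the unbiased estimator of a power of a success probability, supplies all the lower bounds.

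\subsection*{Related Literature}

The first group of results concerns consistency. It begins with~\cite{Ar} for nondegenerate U-statistics and~\cite{SW} for the delete-$d$ jackknife, including $d$ proportional to $n$. Kernels of growing order are treated in~\cite{PCM,XZS} and in~\cite{J}, the direct predecessor of this paper. A recent analysis of the grouped jackknife is~\cite{LEV}. The jackknife intervals in these works rest on a linear approximation.

A second group adapts to degeneracy. For two-way exchangeable arrays, Le Minh~\cite{LM} proves that the unbiased variance estimator gives uniformly valid Gaussian inference for kernels of fixed order, under fourth-moment and contraction conditions that force a normal limit. Barthel and Jentsch~\cite{BJ} allow growing order and limits with infinitely many chaos components. They prove bootstrap consistency when the normalized projections converge, satisfy a tail condition and can be approximated from the data. Other approaches change the procedure, by adding sampling noise that restores normality~\cite{SDL}, or by taking the range of estimates from disjoint blocks under a bound on the median bias~\cite{HulC}. Student critical values for disjoint blocks with normal limits are studied in~\cite{IM}.

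We keep both the U-statistic and its jackknife, and we bound the coverage without estimating a limit law. To our knowledge, neither the transition at half-sampling nor the exact worst-case tail has appeared before. The tools are classical. We combine the Hammersley--Chapman--Robbins inequality~\cite{Ha,CR} with Gaussian isoperimetry~\cite{Bo,ST}, by the enlargement argument familiar from concentration of measure. The reduction to Gaussian variables follows the smoothing and replacement method of~\cite{Ro,MOO}, which is developed for U-statistics in~\cite{HAO}. The lognormal limit of our extremal example is known~\cite{vEH}, and the comparison with Student's distribution is Wallace's inequality~\cite{Wa}.

\subsection*{Notation}

For $S\subseteq[n]=\{1,\dots,n\}$, let $D_S=(Z_i)_{i\in S}$, where $Z_1,\dots,Z_n$ are i.i.d. Their common law may change with $n$, and we usually suppress this index. Starred moments $\E_*$, $\Var_*$ and $\sd_*$ are conditional on $D_{[n]}$. The variable $\xi$ is standard normal with distribution function $\Phi$, and $\wto$ stands for convergence in distribution.

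\subsection*{Paper Organization}

Section~\ref{sec:setup} defines the estimators and the critical values. Section~\ref{sec:main} gives the assumptions and the two main theorems, and Section~\ref{sec:app} applies them to ensembles. All proofs are in the appendices, starting with the isoperimetric inequality in Appendix~\ref{app:iso}.

\section{U-Statistics and the Delete-$d$ Jackknife}\label{sec:setup}

Let $h$ be a symmetric integrable kernel of order $s$ with mean $\theta$. All three may depend on $n$. Let $d\ge1$ be the number of deleted observations, and suppose that $m=n-d\ge s$.

\begin{definition}[U-Statistic and Jackknife Variance Estimator]
For $|S|\ge s$, put
\[
U(D_S)=\binom{|S|}{s}^{-1}\sum_{I\subseteq S,\ |I|=s}h(D_I),\qquad U_n=U(D_{[n]}).
\]
The delete-$d$ jackknife variance estimator is
\begin{equation}\label{eq:jk}
\sjk^2=\frac md\binom nm^{-1}\sum_{S\subseteq[n],\ |S|=m}\bigl(U(D_S)-U_n\bigr)^2 .
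\end{equation}
\end{definition}

If $S$ is a uniformly chosen $m$-subset, then $U_n=\E_*U(D_S)$ and $\sjk^2=(m/d)\Var_*U(D_S)$. The estimate and its standard error thus come from the first two conditional moments of one random variable. The upper bounds below use no other property of U-statistics.

\begin{definition}[Critical Value Functions]
For $\lambda>0$ and $r,t\ge0$, define the mutually inverse functions
\begin{equation}\label{eq:crit}
t_\lambda(r)=\sqrt{\lambda\bigl(e^{r^2/\lambda}-1\bigr)},\qquad
r_\lambda(t)=\sqrt{\lambda\log(1+t^2/\lambda)} .
\end{equation}
Set $t_\lambda(r)=0$ for $r<0$, and let $\bar t_\lambda(z)=\E\,t_\lambda(\xi+z)$.
\end{definition}

The function $t_\lambda$ will calibrate inference on a quantile, and its Gaussian average $\bar t_\lambda$ will calibrate inference on $\theta$. Since $t_\lambda(r)$ grows like $e^{r^2/(2\lambda)}$, the average is finite for every $z$ if $\lambda>1$, only for $z<0$ if $\lambda=1$, and for no $z$ if $\lambda<1$. These are the three cases of the transition.

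\section{Worst-Case Coverage}\label{sec:main}

We measure errors on the scale $\tau_n=\E|U(D_{[m]})-\theta|$, assumed positive, and write
\[
G_n(D_{[m]})=\bigl(U(D_{[m]})-\theta\bigr)/\tau_n .
\]
This scale need not be known and is never estimated.

\begin{asm}[Proportional Deletion]\label{a:d}
$d/n\to\delta\in(0,1)$. We write $\lambda=\delta/(1-\delta)=\lim d/m$.
\end{asm}

\begin{asm}[Uniform Integrability]\label{a:ui}
The sequence $G_n(D_{[m]})$ is uniformly integrable.
\end{asm}

\begin{asm}[No Influential Observation]\label{a:inf}
Let $D'_{[m]}$ be $D_{[m]}$ with $Z_1$ replaced by an independent copy. For every $\varepsilon>0$,
\begin{equation}\label{eq:inf}
n\,\P\bigl(|G_n(D_{[m]})-G_n(D'_{[m]})|>\varepsilon\bigr)\longrightarrow0 .
\end{equation}
\end{asm}

A sequence of laws, kernels and deletion sizes that satisfies all three assumptions is a \emph{$\delta$-regular array}. The last two assumptions exclude obstacles of the Bahadur--Savage type~\cite{BS}, and neither can be removed even for the sample mean. For Bernoulli$(1/n)$ data only Assumption~\ref{a:inf} fails, and with probability tending to $e^{-1}$ we have $\sjk=0$ and $U_n\ne\theta$. For standard normal data contaminated by the value $n^2$ with probability $n^{-2}$, only Assumption~\ref{a:ui} fails, and $|U_n-\theta|/\sjk\to\infty$ in probability.

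The assumptions say nothing about how variance is shared among the Hoeffding projections $h^{(1)},\dots,h^{(s)}$ of $h$.

\begin{lemma}[Examples of Regular Arrays]\label{lem:ex}
Under Assumption~\ref{a:d}, each of the following conditions on a nonconstant square-integrable kernel implies regularity.
\begin{enumerate}[(i)]
\item The hypotheses of~\cite{J} on the kernel hold. That is, $s=o(n)$ and, with $\zeta^1=\Var h^{(1)}>0$ and $\zeta^s=\Var h$,
\[
\frac sn\Bigl(\frac{\zeta^s}{s\zeta^1}-1\Bigr)\to0,\qquad
\frac{\E|h^{(1)}|^p}{(\zeta^1)^{p/2}}=o(n^{p/2-1})\quad\text{for some }p\in(2,4].
\]
In this case we also have $\sjk^2/\Var U_n\to1$ in probability.
\item The order $s$ is bounded, and there are $p>2$ and $C<\infty$ with $\|h^{(j)}\|_p\le C\|h^{(j)}\|_2$ for all $j$ and $n$.
\end{enumerate}
\end{lemma}

Condition (ii) covers every fixed kernel and law with a moment above two, at every order of degeneracy. It also covers laws drifting toward degeneracy, for which several projections contribute at once. Our main object is the worst-case error probability
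\[
\alpha_\delta(t)=\sup_{\delta\text{-regular arrays}}\ \limsup_{n\to\infty}\P\bigl(|U_n-\theta|>t\,\sjk\bigr),\qquad t>0 .
\]

\begin{theorem}[The Transition at Half-Sampling]\label{thm:mean}\mbox{}
\begin{enumerate}[(i)]
\item If $\delta<1/2$, then $\alpha_\delta(t)=1$ for every $t$.
\item If $\delta=1/2$, then $\alpha_\delta(t)\ge1/2$ for every $t$, and $\alpha_\delta(t)\to1/2$ as $t\to\infty$.
\item If $\delta>1/2$, then for $t>\lambda/\sqrt{\lambda-1}$,
\begin{equation}\label{eq:sandwich}
\Phi\Bigl(-\sqrt{2(\lambda-1)\log\bigl(1+t/\sqrt\lambda\,\bigr)}\Bigr)
\le\alpha_\delta(t)\le
3\,\Phi\Bigl(-\sqrt{2(\lambda-1)\log\bigl(t\sqrt{\lambda-1}/\lambda\bigr)}\Bigr).
\end{equation}
In particular, $\alpha_\delta(t)\asymp t^{1-\lambda}(\log t)^{-1/2}$ as $t\to\infty$, with constants depending on $\delta$. Moreover, if $z>0$, $t\ge\bar t_\lambda(z)$ and $\beta=2\Phi(-z)$, then
\begin{equation}\label{eq:explicit}
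\alpha_\delta(t)\le\beta+\Phi\bigl(-\Phi^{-1}(\beta)-2r_\lambda(t)\bigr)\le3\Phi(-z).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The lower bounds all come from the \emph{product kernel}
\begin{equation}\label{eq:prod}
Z_i\sim\mathrm{Bernoulli}(1/2),\qquad h(D_{[s]})=\prod_{i=1}^s(2Z_i),\qquad s/\sqrt n\to a\in(0,\infty).
\end{equation}
Up to scaling, this U-statistic is the unbiased estimator of the probability that $s$ trials all succeed. The theorem therefore remains true if the supremum is restricted to binary data and orders $s=O(\sqrt n)$.

\begin{remark}
The failure in (i) extends to $d=o(n)$, and in particular to the ordinary jackknife. The variance formula for finite-population U-statistics~\cite{BG} gives
\[
\sjk^2=\sum_{j=1}^{\min(s,\,n-s)}\binom{d-1}{j-1}\binom{n-d-1}{j-1}^{-1}c_j ,
\]
where the $c_j\ge0$ depend on the data and the kernel but not on $d$. Hence $\sjk$ is nondecreasing in $d$, and the examples for $\delta=1/4$ apply.
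\end{remark}

The transition is specific to the mean. For a quantile of $U_n$, every positive deletion fraction works, and the one-sided worst case has a closed form.

\begin{theorem}[Exact Worst-Case Tail at a Quantile]\label{thm:quant}
Let $\delta,u\in(0,1)$ and $t>0$. For every $\delta$-regular array and all constants $c_n$ with $\liminf_n\P(U_n\le c_n)\ge u$,
\begin{equation}\label{eq:quant}
\limsup_{n\to\infty}\P\bigl(U_n-c_n>t\,\sjk\bigr)\le\Phi\bigl(-\Phi^{-1}(u)-r_\lambda(t)\bigr).
\end{equation}
Equality holds for the negative of the kernel \eqref{eq:prod} with $a=r_\lambda(t)/\lambda$, when $c_n$ is the $u$-quantile of the limit law of $U_n$.

In particular, suppose that $c_n$ is a median of $U_n$, or that $\P(U_n\le c_n)\to1/2$. If $T_\lambda$ has Student's distribution with $\lambda$ degrees of freedom, then
\begin{equation}\label{eq:student}
\limsup_{n\to\infty}\P\bigl(|U_n-c_n|>t\,\sjk\bigr)\le2\Phi\bigl(-r_\lambda(t)\bigr)\le\P(|T_\lambda|>t).
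\end{equation}
\end{theorem}

This is also proved in Appendix~\ref{app:thm}. We may take $c_n=\theta$ in \eqref{eq:student} whenever $U_n$ is asymptotically median-unbiased, for instance when a degenerate statistic has a centered normal limit. If $n=km$, then $\lambda=k-1$. This is the number of degrees of freedom for $k$ independent normal block estimates, although the block estimates here need not be close to normal.

\section{Application to Subsample Ensembles}\label{sec:app}

The sum in \eqref{eq:jk} can rarely be evaluated when $d$ is proportional to $n$. The theorems survive its replacement by any diverging number of random terms, and they allow those terms to be randomized.

Let $H(D_{[m]};\omega)$ be integrable and symmetric in its $m$ observations, where $\omega$ is an independent random seed. It may be $U(D_{[m]})$, or the output of a base learner. Draw independent uniform $m$-subsets $S_1,\dots,S_B$ and independent seeds $\omega_1,\dots,\omega_B$, and set
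\[
\widetilde U_n=\frac1B\sum_{b=1}^BH(D_{S_b};\omega_b),\qquad
\widetilde\sigma_d^2=\frac md\cdot\frac1B\sum_{b=1}^B\bigl(H(D_{S_b};\omega_b)-\widetilde U_n\bigr)^2 .
\]
Let $\theta=\E H$, $\tau_n=\E|H-\theta|$ and $G_n=(H-\theta)/\tau_n$. Regularity is defined as before, with a common seed in the two terms of \eqref{eq:inf}.

\begin{theorem}[Randomized Ensembles]\label{thm:ens}
For any sequence $B=B_n\to\infty$, Theorems~\ref{thm:mean} and~\ref{thm:quant} hold with $(\widetilde U_n,\widetilde\sigma_d)$ in place of $(U_n,\sjk)$.
\end{theorem}

Thus the standard deviation of the members of an ensemble can be calibrated to cover $\theta$ at every level, for all regular learners, exactly when the limiting subsample fraction is below one half. Table~\ref{tab} lists sufficient critical values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Deleted fraction $\delta$ & $1/2$ & $3/4$ & $4/5$ & $9/10$\\
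\hline
Median of the estimator & $6.76$ & $2.80$ & $2.54$ & $2.19$\\
Mean $\theta$ & none exists & $5.20$ & $3.74$ & $2.52$\\
\hline
\end{tabular}
\caption{Critical values that guarantee two-sided asymptotic coverage of $95\%$, rounded up. The first row is $t_\lambda(\Phi^{-1}(0.975))$. The second is $\bar t_\lambda(2)$, evaluated by quadrature, for which the first bound in \eqref{eq:explicit} is below $0.05$.}\label{tab}
\end{table}

Under H\'ajek dominance the jackknife remains consistent by Lemma~\ref{lem:ex}(i). The guarantee for $\theta$ at $\delta=0.9$ then lengthens the usual interval by the factor $2.52/1.96<1.29$.

\begin{remark}
These are statements about coverage, and for a very noisy base learner the interval can be much longer than necessary. Assumption~\ref{a:inf} is also a real restriction. A nearest-neighbor prediction from all $m$ retained observations violates it when the responses are noisy. The distributional nearest-neighbor estimators of order $o(n)$ satisfy it under the conditions of~\cite{J}.
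\end{remark}

\section{Conclusion and Outlook}

H\'ajek dominance makes the jackknife consistent, but it is not needed for valid jackknife intervals. Without it, the deletion fraction decides what can be guaranteed. Any positive fraction suffices for a quantile of the estimator, while the mean requires more than one half.

Two questions remain open. For $\delta>1/2$ we have determined $\alpha_\delta(t)$ only up to constant factors, so the critical values for the mean in Table~\ref{tab} may not be the smallest possible. Our results are also asymptotic, and it would be useful to know how the coverage error depends on $n$ and on the size of the influences.

\appendix

\section{An Isoperimetric Inequality for Subsampling}\label{app:iso}

\subsection{Notation}

For $r>0$, put
\[
w_\lambda(r)=t_\lambda(r)/\sqrt\lambda=\sqrt{e^{r^2/\lambda}-1},\qquad
\Psi_r(\beta)=\Phi\bigl(\Phi^{-1}(\beta)+r\bigr).
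\]
With $\Psi_r(0)=0$ and $\Psi_r(1)=1$, the map $\Psi_r$ is continuous and increasing on $[0,1]$. For random variables $F$ in $\R$ and $Y$ in $[-\infty,\infty)$, write
\[
Y\preceq_rF\quad\text{if}\quad\P(F\ge x)\ge\Psi_r\bigl(\P(Y\ge x)\bigr)\ \text{ for all }x\in\R .
\]
For a function $f$ of independent observations, $\partial_if$ is $f$ minus its average over the $i$th observation. The operator $\Pi_J$ keeps the Hoeffding components of order at most $J$, and it commutes with $\partial_i$.

We use three published inequalities.
\begin{enumerate}[({F}1)]
\item \emph{Gaussian isoperimetry}~\cite{Bo,ST}. If a closed subset of $\R^k$ has standard Gaussian measure $\beta$, its closed $r$-neighborhood has measure at least $\Psi_r(\beta)$.
\item \emph{Hypercontractivity}~\cite[Chapter 5]{Ja}. A polynomial $P$ of degree at most $J$ in Gaussian variables satisfies $\E P^4\le9^J(\E P^2)^2$.
\item \emph{Bourgain's projection bound}~\cite{Bou}; see also~\cite{Kw} and~\cite[Section 10.4]{OD}. On every finite product of probability spaces, $\|\Pi_Jf\|_4\le C_J\|f\|_4$, where $C_J$ depends only on $J$.
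\end{enumerate}

\subsection{Preliminary Lemmas}

\begin{lemma}[Stability of the relation]\label{lem:rel}
The relation $Y\preceq_rF$ is preserved when $Y$ is decreased, and under weak convergence of the two marginal laws. It implies $\P(F>x)\ge\Psi_r(\P(Y>x))$ for all $x$.
\end{lemma}

\begin{proof}
The first claim is immediate. Suppose that $Y_n\preceq_rF_n$, $Y_n\wto Y$ and $F_n\wto F$. For $\varepsilon>0$, the portmanteau theorem gives
\[
\P(F\ge x-\varepsilon)\ge\Psi_r\Bigl(\liminf_n\P(Y_n>x-\varepsilon)\Bigr)\ge\Psi_r\bigl(\P(Y\ge x)\bigr).
\]
Let $\varepsilon\downarrow0$. For the last claim, use the relation at $x+\varepsilon$ and let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}[The Gaussian case]\label{lem:gauss}
Let $g$ be a polynomial on $\R^k$, let $X,X'$ be independent standard Gaussian vectors, and let $\rho=(1+\lambda)^{-1/2}$. Denote the mean and standard deviation of $g(\rho y+\sqrt{1-\rho^2}X')$ by $F_g(y)$ and $V_g(y)$. Then, for every $r>0$,
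\[
F_g(X)-w_\lambda(r)V_g(X)\preceq_rF_g(X).
\]
\end{lemma}

\begin{proof}
Let $\nu_y=N(\rho y,(1-\rho^2)I)$. Under $\nu_y$, the likelihood ratio $L=d\nu_{y'}/d\nu_y$ has mean one and variance $e^{|y-y'|^2/\lambda}-1$. By Cauchy--Schwarz, for $|y-y'|\le r$,
\[
|F_g(y')-F_g(y)|=\Bigl|\int\bigl(g-F_g(y)\bigr)(L-1)\,d\nu_y\Bigr|\le w_\lambda(r)V_g(y).
\]
So $\{F_g\ge x\}$ contains the closed $r$-neighborhood of the closed set $\{F_g-w_\lambda(r)V_g\ge x\}$. Now apply (F1).
\end{proof}

\subsection{Bounded Statistics}

\begin{lemma}[The bounded case]\label{lem:bdd}
Let Assumption~\ref{a:d} hold. Let $f=f_n$ be symmetric functions of $m$ observations, with $|f|\le K$, that satisfy \eqref{eq:inf} in place of $G_n$. Suppose that
\[
(F_n,V_n):=\bigl(\E_*f(D_S),\ \sd_*f(D_S)\bigr)\wto(F,V)
\]
along a subsequence. Then $F-w_\lambda(r)V\preceq_rF$ for every $r>0$.
\end{lemma}

\begin{proof}
We first enlarge the subsample slightly, which makes the statistic nearly of bounded order. We then replace the data by Gaussian vectors in finitely many replicates at once.

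\emph{Step 1: Enlarge the subsample.}
Fix $\lambda'\in(0,\lambda)$ and let $M=\lceil n/(1+\lambda')\rceil$. There is $q<1$ with $m/M\le q$ for large $n$. Let $\bar f(D_{[M]})$ be the average of $f$ over the $m$-subsets of $[M]$. For a uniform $M$-subset $S'$ of $[n]$, the tower property and the law of total variance give
\[
\E_*\bar f(D_{S'})=F_n,\qquad V_n':=\sd_*\bar f(D_{S'})\le V_n .
\]
The total variance of the order-$j$ Hoeffding components of $\bar f$ is that of $f$ multiplied by $\binom mj/\binom Mj\le q^j$. Therefore
\begin{equation}\label{eq:smooth}
\|\bar f-\Pi_J\bar f\|_2^2\le K^2q^J,\qquad M\|\partial_1\bar f\|_2^2\le K^2\sup_j jq^j .
\end{equation}

Choose $\varepsilon_n\to0$ so slowly that $n\P(|\Delta|>\varepsilon_n)\to0$, where $\Delta=f(D_{[m]})-f(D'_{[m]})$. Split $\partial_1f=\E[\Delta\mid D_{[m]}]$ according to whether $|\Delta|\le\varepsilon_n$. The first part is bounded by $\varepsilon_n$, and the second has squared $L^2$ norm $o(1/n)$. Averaging over subsets preserves both properties, so
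\[
\partial_1\bar f=e+e',\qquad|e|\le\varepsilon_n,\qquad\|e'\|_2^2=o(1/n).
\]
By \eqref{eq:smooth}, $\|e\|_2^2=O(1/n)$. Hence $\|e\|_4^4\le\varepsilon_n^2\|e\|_2^2=o(1/n)$.

\emph{Step 2: Pass to a polynomial.}
Fix $J$. By martingale convergence, for each $n$ there is a finite partition of the sample space such that the conditional expectation $p$ of $\Pi_J\bar f$, given the cells of the $M$ observations, satisfies $\|p-\Pi_J\bar f\|_2\le1/n$. The function $p$ is symmetric, has Hoeffding order at most $J$, and satisfies $\|p\|_2\le K$. Put $\eta=\Pi_Je$ and $\eta'=\Pi_Je'+\partial_1(p-\Pi_J\bar f)$. By (F3) and \eqref{eq:smooth},
\begin{equation}\label{eq:lind}
\partial_1p=\eta+\eta',\qquad\|\eta\|_4^4+\|\eta'\|_2^2=o(1/n),\qquad\|\partial_1p\|_2^2=O(1/n).
\end{equation}
Let $\phi=(\phi_1,\dots,\phi_k)$ be an orthonormal basis of the centered functions of one observation that are constant on cells. Then $p=Q(\phi(Z_1),\dots,\phi(Z_M))$, where
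\[
Q(y_1,\dots,y_M)=\sum_{j=0}^JM^{-j/2}\sum_{i_1,\dots,i_j\text{ distinct}}\langle A_j,\,y_{i_1}\otimes\dots\otimes y_{i_j}\rangle
\]
for symmetric tensors $A_j$. The dimension $k$ depends on $n$, but none of the following bounds depends on $k$.

\emph{Step 3: Replace the data by Gaussian vectors.}
Fix $B$. Let $S_1,\dots,S_B$ be independent uniform $M$-subsets of $[n]$, and let $\xi_1,\dots,\xi_n$ be independent $N(0,I_k)$ vectors. We claim that the bounded-Lipschitz distance $d_{BL}$ between the laws of
\begin{equation}\label{eq:vectors}
\bigl(p(D_{S_b})\bigr)_{b\le B}\qquad\text{and}\qquad\bigl(Q((\xi_i)_{i\in S_b})\bigr)_{b\le B}
\end{equation}
tends to zero. Both vectors have bounded second moments. It is therefore enough to compare expectations of a fixed bounded test function with three bounded derivatives.

Condition on the subsets, and replace $\phi(Z_i)$ by $\xi_i$ one index at a time. Each coordinate is affine in the $i$th input, and the two inputs have the same mean and covariance. In a Taylor expansion about the value zero of that input, the terms of order at most two therefore cancel. The error at step $i$ is at most a constant times a sum of at most $2B$ terms $\E\min(P^2,|P|^3)$. Here $P$ is the part of one coordinate that contains the $i$th input. Thus $P$ is a copy of $\partial_1p$ in which some inputs have been made Gaussian.

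Let $\mathcal G$ be generated by the observations that have not been replaced. Since $P$ is affine in each input,
\[
v:=\E[P^2\mid\mathcal G]=\E[(\partial_1p)^2\mid\mathcal G]\le2\E[\eta^2\mid\mathcal G]+2\E[\eta'^2\mid\mathcal G].
\]
Apply (F2) conditionally on $\mathcal G$. Then use Jensen's inequality and the fact that $\min(v,v^2)\le16x^2+4y$ whenever $x,y\ge0$ and $0\le v\le2x+2y$. By \eqref{eq:lind},
\[
\E\min(P^2,P^4)\le9^J\,\E\min(v,v^2)\le9^J\bigl(16\|\eta\|_4^4+4\|\eta'\|_2^2\bigr)=o(1/n).
\]
Cauchy--Schwarz now gives
\[
\E\min(P^2,|P|^3)\le(\E P^2)^{1/2}\bigl(\E\min(P^2,P^4)\bigr)^{1/2}=o(1/n),
\]
uniformly in $i$ and in the subsets. Summing over the $n$ steps proves the claim.

\emph{Step 4: Identify the Gaussian model.}
Using Wick powers~\cite[Chapter 3]{Ja}, define the polynomial $g(x)=\sum_{j\le J}\langle A_j,\,{:}x^{\otimes j}{:}\rangle$. With $\pi_j=M(M-1)\cdots(M-j+1)/M^j$, we have
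\[
\|g\|_2^2=\sum_{j\le J}j!\,|A_j|^2,\qquad\|p\|_2^2=\sum_{j\le J}\pi_j\,j!\,|A_j|^2 ,
\]
where the first norm is taken under the standard Gaussian measure. In particular, $\|g\|_2^2\le2K^2$ for large $n$.

Let $W_b=M^{-1/2}\sum_{i\in S_b}\xi_i$, and expand $g(W_b)$ by multilinearity of Wick products. The terms with distinct indices form $Q((\xi_i)_{i\in S_b})$, and the others are orthogonal to them. Hence
\[
\E\bigl(g(W_b)-Q((\xi_i)_{i\in S_b})\bigr)^2=\sum_{j\le J}(1-\pi_j)\,j!\,|A_j|^2\longrightarrow0 .
\]
Given the subsets, $(W_b)_{b\le B}$ is Gaussian with covariance $C_n\otimes I_k$, where $(C_n)_{bb'}=|S_b\cap S_{b'}|/M$. In probability, $C_n$ tends to the matrix $C$ with unit diagonal and off-diagonal entries $\rho^2=1/(1+\lambda')$.

Construct $(W_b)$ and $(\widetilde W_b)$ by applying $C_n^{1/2}\otimes I_k$ and $C^{1/2}\otimes I_k$ to the same standard Gaussian vector. The cross-covariance of $W_b$ and $\widetilde W_b$ is $\gamma_bI_k$, where $\gamma_b=(C_n^{1/2}C^{1/2})_{bb}\to1$ in probability. Thus
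\[
\E\bigl(g(W_b)-g(\widetilde W_b)\bigr)^2=2\sum_{j\le J}j!\,|A_j|^2\,\E(1-\gamma_b^j)\longrightarrow0 .
\]
In distribution, $\widetilde W_b=\rho X+\sqrt{1-\rho^2}X_b$ for independent standard Gaussian vectors $X,X_1,\dots,X_B$. This is the model of Lemma~\ref{lem:gauss} with parameter $\lambda'$.

\emph{Step 5: Take limits.}
For $w\in\{0,w_{\lambda'}(r)\}$, let $\Gamma_w(y_1,\dots,y_B)$ be the empirical mean minus $w$ times the empirical standard deviation. This map is $(1+w)$-Lipschitz for the norm $(B^{-1}\sum_by_b^2)^{1/2}$. We make four comparisons.
\begin{itemize}
\item The values $\bar f(D_{S_b})$ are bounded and conditionally i.i.d.\ given the data. So $\Gamma_w$ of these values is within $O(B^{-1/4})$ of $F_n-wV_n'$ in $L^1$.
\item Replacing $\bar f$ by $p$ costs at most $(1+w)(Kq^{J/2}+1/n)$ in $L^1$.
\item Replacing $p(D_{S_b})$ by $g(\widetilde W_b)$ costs $o(1)$ in $d_{BL}$, by Steps 3 and 4.
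\item The values $g(\widetilde W_b)$ are conditionally i.i.d.\ given $X$, and their fourth moments are bounded by (F2). So $\Gamma_w$ of these values is within $O(B^{-1/4})$ of $F_g(X)-wV_g(X)$ in $L^1$.
\end{itemize}
The constants in the $O$-terms depend only on $J$, $K$ and $w$. Since $g$ does not depend on $B$, we may let $n\to\infty$ and then $B\to\infty$ to get
\[
\limsup_n d_{BL}\bigl(F_n-wV_n',\ F_g(X)-wV_g(X)\bigr)\le(1+w)Kq^{J/2}.
\]
A diagonal choice of $J$ yields polynomials for which this distance tends to zero for both values of $w$.

Along a further subsequence, $(F_n,V_n,V_n')\wto(F,V,V')$ with $V'\le V$. Lemmas~\ref{lem:rel} and~\ref{lem:gauss} give $F-w_{\lambda'}(r)V'\preceq_rF$, and hence $F-w_{\lambda'}(r)V\preceq_rF$. Finally, let $\lambda'\uparrow\lambda$ and use Lemma~\ref{lem:rel} again.
\end{proof}

\subsection{Regular Arrays}

We treat Sections~\ref{sec:main} and~\ref{sec:app} together. In the first setting put
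\[
F_n=(U_n-\theta)/\tau_n,\qquad V_n=\sqrt{d/m}\;\sjk/\tau_n ,
\]
and in the second use $\widetilde U_n$ and $\widetilde\sigma_d$. Then $F_n$ and $V_n$ are the mean and standard deviation of the replicates of $G_n$.

\begin{lemma}[Limits of regular arrays]\label{lem:lim}
For a regular array, every subsequence has a further subsequence along which $(F_n,V_n)\wto(F,V)$ in $\R\times[0,\infty]$. For all $x\in\R$ and $r>0$, the limit satisfies
\begin{enumerate}[(a)]
\item $\E F=0$;
\item $F-w_\lambda(r)V\preceq_rF$;
\item $\P(F=x,\ V=0)=0$;
\item $\P(F>x)\ge\Psi_r\bigl(\P(F-x\ge w_\lambda(r)V)\bigr)$.
\end{enumerate}
The same statements hold for $(-F,V)$.
\end{lemma}

\begin{proof}
Tightness follows from $\E|F_n|\le1$. The last sentence follows by applying the rest of the lemma to $-G_n$.

Let $\psi$ be $1$-Lipschitz with $|\psi|\le K$, and let $f=\E_\omega\psi(G_n)$ be the average over the seed, if there is one. Then $f$ satisfies the hypotheses of Lemma~\ref{lem:bdd}. Indeed, Markov's inequality gives
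\[
\P\bigl(|f(D_{[m]})-f(D'_{[m]})|>2\varepsilon\bigr)\le\frac{2K}{\varepsilon}\,\P\bigl(|G_n(D_{[m]})-G_n(D'_{[m]})|>\varepsilon\bigr).
\]
In both settings, the replicates of $\psi(G_n)$ have mean $\E_*f+o_P(1)$ and standard deviation at least $\sd_*f-o_P(1)$. In the second setting this uses the conditional law of large numbers and the law of total variance. Their standard deviation is at most $V_n$, because $\psi$ is $1$-Lipschitz.

Take $\psi$ to be clipping to $[-K,K]$, for $K=1,2,\dots$. Pass to a subsequence along which all the resulting pairs $(\E_*f,\sd_*f)$ converge, jointly with $(F_n,V_n)$, to limits $(F^K,V^K)$. Then $V^K\le V$. Both $\E|F-F^K|$ and $|\E F^K|$ are at most $\sup_n\E(|G_n|-K)_+$, which tends to zero as $K\to\infty$ by Assumption~\ref{a:ui}. This proves (a). Lemma~\ref{lem:bdd} gives $F^K-w_\lambda(r)V\preceq_rF^K$, and (b) follows from Lemma~\ref{lem:rel}.

For (c), take $\psi(y)=-\min(|y-x|,1)$ and put $R_n=-\E_*f$. Then
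\[
0\le R_n\le|F_n-x|+V_n+o_P(1),\qquad\sd_*f\le\sqrt{R_n}.
\]
Pass to a joint limit $R$. If (c) fails, then $\P(R=0)>0$. Lemma~\ref{lem:bdd} gives $-R-w_\lambda(r)\sqrt R\preceq_r-R$. At the level zero, this says that $\P(R=0)\ge\Psi_r(\P(R=0))$, which forces $\P(R=0)=1$. Hence $\E\min(|G_n-x|,1)=\E R_n\to0$, and uniform integrability gives $G_n\to x$ in $L^1$. This is incompatible with $\E G_n=0$ and $\E|G_n|=1$.

For (d), let $0<r'<r$. By (c), we have $F-w_{\lambda}(r')V>x$ almost surely on $\{F-x\ge w_\lambda(r)V\}$. Apply (b) at $r'$ in the strict form given by Lemma~\ref{lem:rel}, and let $r'\uparrow r$.
\end{proof}

\section{Examples}

\subsection{The Product Kernel}

\begin{lemma}[Limit of the product kernel]\label{lem:prod}
Under Assumption~\ref{a:d}, the array \eqref{eq:prod} is regular and has $\theta=1$. With $L=e^{a\xi-a^2/2}$,
\[
(U_n,\sjk)\wto\Bigl(L,\ L\sqrt{(e^{\lambda a^2}-1)/\lambda}\Bigr).
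\]
The same limit holds for $(\widetilde U_n,\widetilde\sigma_d)$ when $H=U(D_{[m]})$ and $B_n\to\infty$.
\end{lemma}

\begin{proof}
Let $|S|=k\in\{m,n\}$, $N_S=\sum_{i\in S}Z_i$ and $W_S=(2N_S-k)/\sqrt k$. Uniformly for bounded $W_S$,
\begin{equation}\label{eq:logn}
U(D_S)=2^s\frac{\binom{N_S}{s}}{\binom ks}
=\prod_{j=0}^{s-1}\Bigl(1+\frac{\sqrt k\,W_S-j}{k-j}\Bigr)
=\exp\Bigl(\frac{sW_S}{\sqrt k}-\frac{s^2}{2k}+o(1)\Bigr).
\end{equation}
For independent uniform $s$-subsets $I_1,\dots,I_4$ of $[m]$, we have $\E U(D_{[m]})^4=\E\,2^{4s-|I_1\cup\dots\cup I_4|}$. If $A\subseteq[m]$ and $|A|\le3s$, then
\[
\E\,2^{|I_1\cap A|}=\sum_j\E\binom{|I_1\cap A|}{j}\le(1+3s/m)^s .
\]
Revealing the subsets one at a time gives $\E U(D_{[m]})^4\le(1+3s/m)^{3s}=O(1)$. Together with \eqref{eq:logn}, this shows that $\tau_n$ has a positive limit and that Assumption~\ref{a:ui} holds.

Raising the number of successes from $N$ to $N+1$ changes $U(D_{[m]})$ by $s/(N+1)$ times its new value. Outside an event of exponentially small probability, $N\ge m/3$. The fourth-moment bound then shows that the probability in \eqref{eq:inf} is $O((s/m)^4)=O(n^{-2})$. This verifies Assumption~\ref{a:inf}.

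Let $\rho^2=1-\delta$. Given $W_{[n]}=y_n\to y$, the hypergeometric central limit theorem yields $W_S\wto N(\rho y,1-\rho^2)$ for a uniform $m$-subset $S$. Apply this and \eqref{eq:logn} to a truncation of $U(D_S)^2$. The fourth-moment bound lets us remove the truncation in $L^1$. Since
\[
\E\exp\Bigl(\frac{2a}{\rho}\bigl(\rho y+\sqrt{1-\rho^2}\,\xi\bigr)-\frac{a^2}{\rho^2}\Bigr)=e^{2ay-a^2+\lambda a^2},
\]
we obtain $(U_n,\E_*U(D_S)^2)\wto(L,L^2e^{\lambda a^2})$, which is the stated limit. Finally, by the fourth-moment bound, the first two empirical moments of $B_n$ replicates differ from their conditional expectations by $o_P(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ex}}

Let $v_n^2=\Var U(D_{[m]})$. In each case we show that $\liminf\tau_n/v_n>0$. Then $G_n$ is bounded in $L^2$, so Assumption~\ref{a:ui} holds, and \eqref{eq:inf} may be checked on the scale $v_n$.

(i) Write $U(D_{[m]})-\theta=(s/m)\sum_{i\le m}h^{(1)}(Z_i)+R$. The linear term has variance $s^2\zeta^1/m$. For large $n$, orthogonality gives
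\[
\E R^2\le m\|\partial_1R\|_2^2\le\sum_{j\ge2}j\Bigl(\frac sm\Bigr)^j\binom sj\Var h^{(j)}
\le2\Bigl(\frac sm\Bigr)^2(\zeta^s-s\zeta^1)=o\Bigl(\frac{s^2\zeta^1}{m}\Bigr).
\]
The moment hypothesis is Lyapunov's condition for the linear term. Hence $(U(D_{[m]})-\theta)/v_n\wto\xi$ and $\tau_n/v_n\to\sqrt{2/\pi}$. Markov's inequality, with exponent $p$ for the linear term and exponent $2$ for $R$, gives \eqref{eq:inf}.

The standard error $\sjk$ is a seminorm of the vector of replicates. For $R$, its expected square is at most $(m/d)\E R^2=o(v_n^2)$. For the linear term, its square is $s^2/n$ times the unbiased sample variance of the $h^{(1)}(Z_i)$. That sample variance is $\zeta^1(1+o_P(1))$, and $\Var U_n\sim s^2\zeta^1/n$, both by~\cite[Appendix A]{J}. Ratio consistency follows.

(ii) Iterating Burkholder's inequality shows that a completely degenerate kernel $g$ of order $j$ satisfies
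\[
\Bigl\|\sum_{I\subseteq[m],\ |I|=j}g(D_I)\Bigr\|_p\le C_{j,p}\,m^{j/2}\|g\|_p .
\]
Since $v_n^2\asymp\sum_jm^{-j}\|h^{(j)}\|_2^2$, it follows that $\|U(D_{[m]})-\theta\|_p=O(v_n)$. H\"older's inequality then gives $\liminf\tau_n/v_n>0$. Conditionally on $Z_1$, the order-$j$ terms that contain $Z_1$ are degenerate of order $j-1$. The same bound therefore gives $\|\partial_1U(D_{[m]})\|_p=O(v_n/\sqrt m)$, and the left side of \eqref{eq:inf} is $O(n^{1-p/2})$. \qed

\section{Proofs of the Coverage Theorems}\label{app:thm}

The arguments below use the array only through Lemmas~\ref{lem:lim} and~\ref{lem:prod}, so they also prove Theorem~\ref{thm:ens}. For each upper bound, we pass to a subsequence that realizes the limit superior and along which Lemma~\ref{lem:lim} applies.

\subsection{Proof of Theorem~\ref{thm:quant}}

Let $r=r_\lambda(t)$, so that $w_\lambda(r)=t/\sqrt\lambda$. Put $x_n=(c_n-\theta)/\tau_n$. The event in \eqref{eq:quant} is $\{F_n-x_n>t\sqrt{m/d}\,V_n\}$. We may assume that $x_n\to x\in[-\infty,\infty]$. Since $F_n$ is tight, $x=-\infty$ contradicts the hypothesis on $c_n$, and $x=\infty$ makes the probability tend to zero.

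For finite $x$, the portmanteau theorem gives $\P(F\le x)\ge u$. It also bounds the limit superior by $\beta=\P(F-x\ge w_\lambda(r)V)$. By Lemma~\ref{lem:lim}(d), $\Psi_r(\beta)\le1-u$, which proves \eqref{eq:quant}.

For equality, let $y=\Phi^{-1}(u)$ and $a=r/\lambda$. For the negated product kernel, the limit of $U_n$ is $-L$, whose $u$-quantile is $c=-e^{-ay-a^2/2}$. By Lemma~\ref{lem:prod},
\[
\frac{U_n-c}{\sjk}\wto\sqrt\lambda\;\frac{e^{-a(\xi+y)}-1}{\sqrt{e^{r^2/\lambda}-1}} .
\]
The limit has a continuous law. It exceeds $t=t_\lambda(r)$ exactly when $-a(\xi+y)>r^2/\lambda$, that is, when $\xi<-y-r$.

The first inequality in \eqref{eq:student} is \eqref{eq:quant} with $u=1/2$, applied to $h$ and to $-h$. For the second, a change of variables shows that $r_\lambda(|T_\lambda|)$ has density proportional to
\[
e^{-y^2/2}\Bigl(\frac{y^2}{1-e^{-y^2/\lambda}}\Bigr)^{1/2},\qquad y>0 .
\]
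The second factor is increasing, so $r_\lambda(|T_\lambda|)$ is stochastically larger than $|\xi|$. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}

\emph{Step 1: Lower bounds.}
Use the product kernel, and let $\ell=\log(1+t/\sqrt\lambda)$. We have
\[
1+t\sqrt{(e^{\lambda a^2}-1)/\lambda}\le e^{\ell+\lambda a^2/2}.
\]
By Lemma~\ref{lem:prod}, for every $a>0$,
\[
\liminf_n\P(U_n+t\,\sjk<\theta)\ge\P\bigl(Le^{\ell+\lambda a^2/2}<1\bigr)=\Phi\Bigl(-\frac\ell a-\frac{(\lambda-1)a}{2}\Bigr).
\]
As $a\to\infty$, the right side tends to $1$ if $\lambda<1$ and to $1/2$ if $\lambda=1$. If $\lambda>1$, take $a=\sqrt{2\ell/(\lambda-1)}$. This proves (i) and the lower bounds in (ii) and (iii).

\emph{Step 2: The two tails.}
Let $(F,V)$ be a limit from Lemma~\ref{lem:lim}. Put $r_0=r_\lambda(t)$ and $\beta_\pm=\P(\pm F\ge tV/\sqrt\lambda)$. The limiting error probability is at most $\beta_++\beta_-$. By symmetry we may assume that $\beta_+\ge\beta_-$, and we may assume that $\beta_+>0$. Lemma~\ref{lem:lim}(d) at $x=0$ gives $\Psi_{r_0}(\beta_+)+\Psi_{r_0}(\beta_-)\le1$. Hence
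\begin{equation}\label{eq:two}
\beta_-\le\Phi\bigl(-\Phi^{-1}(\beta_+)-2r_0\bigr)\qquad\text{and}\qquad\beta_-\le\Phi(-r_0).
\end{equation}

\emph{Step 3: Use unbiasedness.}
Let $A=\{F\ge tV/\sqrt\lambda\}$, and let $z_1,z_2\in\R$ satisfy $\Phi(-z_1)+\Phi(-z_2)\le\beta_+$. By Lemma~\ref{lem:lim}(c), $F>0$ almost surely on $A$. There is therefore a quantile $c>0$ of the law of $F$ given $A$ such that
\[
\P(A,\ F\ge c)\ge\Phi(-z_1),\qquad\P(A,\ F\le c)\ge\Phi(-z_2).
\]
Fix $y>0$ and let $r=r_\lambda(y)$. On $A$,
\[
F-w_\lambda(r)V=F-yV/\sqrt\lambda\ge F(1-y/t).
\]
The right side is at least $c(1-y/t)$ on $\{F\ge c\}$ if $y\le t$, and on $\{F\le c\}$ if $y>t$. Let $Y=t(1-F/c)$, so that $\{Y\le y\}=\{F\ge c(1-y/t)\}$. Lemma~\ref{lem:lim}(b) yields
\[
\P(Y>y)\le
\begin{cases}
\Phi\bigl(z_1-r_\lambda(y)\bigr),&0<y\le t,\\
\Phi\bigl(z_2-r_\lambda(y)\bigr),&y>t.
\end{cases}
\]
Since $\E F=0$, we have $t=\E Y\le\int_0^\infty\P(Y>y)\,dy$. Therefore
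\begin{equation}\label{eq:key}
t\le\int_0^t\Phi\bigl(z_1-r_\lambda(y)\bigr)\,dy+\int_t^\infty\Phi\bigl(z_2-r_\lambda(y)\bigr)\,dy .
\end{equation}
Note also that $\int_0^\infty\Phi(z-r_\lambda(y))\,dy=\bar t_\lambda(z)$.

\emph{Step 4: The case $\lambda=1$.}
Fix $\varepsilon\in(0,1/4)$. Define $z_1$ and $z_2$ by $\Phi(-z_1)=\varepsilon$ and $\Phi(-z_2)=1/2+\varepsilon$. Then $z_2<0$, so
\[
\bar t_1(z_2)\le\frac1{\sqrt{2\pi}}\int_{-z_2}^\infty e^{(x+z_2)^2/2-x^2/2}\,dx<\infty .
\]
The first integral in \eqref{eq:key} is $o(t)$ as $t\to\infty$, and the second is bounded. Thus \eqref{eq:key} fails for all $t$ beyond a threshold that depends only on $\varepsilon$. For those $t$ we must have $\beta_+<1/2+2\varepsilon$. By \eqref{eq:two}, $\alpha_{1/2}(t)\le1/2+2\varepsilon+\Phi(-r_1(t))$. This completes (ii).

\emph{Step 5: The case $\lambda>1$.}
Now $\bar t_\lambda$ is finite and strictly increasing. Let $z>0$ and $t\ge\bar t_\lambda(z)$. Taking $z_1=z_2=-\Phi^{-1}(\beta_+/2)$ in \eqref{eq:key} gives $t\le\bar t_\lambda(z_1)$. Hence $z_1\ge z$, that is, $\beta_+\le\beta=2\Phi(-z)$.

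The function $t_\lambda$ is convex on $\R$. Indeed, for $r>0$ its derivative is $e^{x/2}\sqrt{x/(1-e^{-x})}$ with $x=r^2/\lambda$, which is positive and increasing. By Jensen's inequality $t\ge t_\lambda(z)$. Thus $r_0\ge z$ and $\beta\ge\Phi(-r_0)$.

Let $\kappa(x)=x+\Phi(-\Phi^{-1}(x)-2r_0)$. This function equals $2\Phi(-r_0)$ at $x=\Phi(-r_0)$. It is nondecreasing to the right of that point, because $|v|\le v+2r_0$ for $v\ge-r_0$. By \eqref{eq:two},
\[
\beta_++\beta_-\le\kappa\bigl(\max\{\beta_+,\Phi(-r_0)\}\bigr)\le\kappa(\beta)\le\beta+\Phi(-r_0)\le3\Phi(-z).
\]
This is \eqref{eq:explicit}. Finally,
\[
\bar t_\lambda(z)\le\sqrt\lambda\;\E e^{(\xi+z)^2/(2\lambda)}=\frac{\lambda}{\sqrt{\lambda-1}}\,e^{z^2/(2(\lambda-1))}.
\]
Choosing $z$ so that the right side equals $t$ gives the upper bound in \eqref{eq:sandwich}. By Mills' ratio, both sides of \eqref{eq:sandwich} have order $t^{1-\lambda}(\log t)^{-1/2}$. \qed

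\begin{thebibliography}{99}\small

\bibitem{Ar} J.~N. Arvesen. Jackknifing U-statistics. \emph{Ann. Math. Statist.} 40 (1969), 2076--2100.

\bibitem{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27 (1956), 1115--1122.

\bibitem{BJ} E. Barthel and C. Jentsch. Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.

\bibitem{BG} M. Bloznelis and F. G\"otze. Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. \emph{Ann. Statist.} 29 (2001), 899--917.

\bibitem{Bo} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{Bou} J. Bourgain. Walsh subspaces of $L^p$-product spaces. \emph{S\'eminaire d'Analyse Fonctionnelle 1979--1980}, \'Ecole Polytechnique, 1980.

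\bibitem{CR} D.~G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.} 22 (1951), 581--586.

\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{vEH} A.~J. van Es and R. Helmers. Elementary symmetric polynomials of increasing order. \emph{Probab. Theory Related Fields} 80 (1988), 21--35.

\bibitem{Ha} J.~M. Hammersley. On estimating restricted parameters. \emph{J. Roy. Statist. Soc. B} 12 (1950), 192--240.

\bibitem{HAO} K.~H. Huang, M. Austern and P. Orbanz. Gaussian universality for approximately polynomial functions of high-dimensional data. arXiv:2403.10711.

\bibitem{IM} R. Ibragimov and U.~K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28 (2010), 453--468.

\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

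\bibitem{J} J.~R. Juergens. Jackknife variance estimation for H\'ajek-dominated generalized U-statistics. arXiv:2509.12356.

\bibitem{HulC} A.~K. Kuchibhotla, S. Balakrishnan and L. Wasserman. The HulC: confidence regions from convex hulls. \emph{J. Roy. Statist. Soc. B} 86 (2024), 586--622.

\bibitem{Kw} S. Kwapie\'n. On Hoeffding decomposition in $L_p$. \emph{Illinois J. Math.} 54 (2010), 1205--1211.

\bibitem{LM} T. Le Minh. Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

\bibitem{LEV} Y. Li, A. Ertefaie and M. van der Laan. The V-fold jackknife for semiparametric inference: variance estimation, confidence intervals, and simultaneous confidence bands. arXiv:2607.22493.

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171 (2010), 295--341.

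\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PCM} W. Peng, T. Coleman and L. Mentch. Rates of convergence for random forests via generalized U-statistics. \emph{Electron. J. Stat.} 16 (2022), 232--292.

\bibitem{Ro} V.~I. Rotar'. Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9 (1979), 511--530.

\bibitem{SW} J. Shao and C.~F.~J. Wu. A general theory for jackknife variance estimation. \emph{Ann. Statist.} 17 (1989), 1176--1197.

\bibitem{SDL} N. Sturma, M. Drton and D. Leung. Testing many constraints in possibly irregular models using incomplete U-statistics. arXiv:2208.11756.

\bibitem{ST} V.~N. Sudakov and B.~S. Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9 (1978), 9--18.

\bibitem{Wa} D.~L. Wallace. Bounds on normal approximations to Student's and the chi-square distributions. \emph{Ann. Math. Statist.} 30 (1959), 1121--1130.

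\bibitem{XZS} T. Xu, R. Zhu and X. Shao. On variance estimation of random forests with infinite-order U-statistics. \emph{Electron. J. Stat.} 18 (2024); arXiv:2202.09008.

\end{thebibliography}
\end{document}
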